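# How to Verify the Axioms for Evaluating Behavioral Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing models of human behavior requires a loss function that ranks imperfect predictions sensibly. d'Eon, Greenwood, Leyton-Brown, and Wright (2024) expressed this requirement in five axioms and proved that every diagonal bounded Bregman divergence satisfies them. We give a simpler proof of their theorem, with no added assumptions. Each action's contribution to the loss is an integral over the interval between its predicted and observed probabilities. Moving either endpoint inward shortens the interval without raising the integrand. This one comparison underlies all three Pareto axioms, and the other two axioms are immediate.

## 1 Introduction

Interpretable models of human play rarely reproduce the frequencies seen in an experiment. A researcher choosing among them must therefore decide which of several wrong predictions is best, and the answer depends on the loss function. To guide this choice, d'Eon et al. (2024) proposed five axioms. Their main theorem says that all five hold for the *diagonal bounded Bregman divergences*, a family that includes squared L2 error.

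Their proof handles changes to the prediction and changes to the data in two separate computations. Each expands a difference of divergences, splits into cases by direction, and replaces one slope with another. Each then regroups the terms into a third divergence and invokes its positivity. Is there a more direct reason for the theorem?

In this paper, we show that there is. We write the loss as a sum of integrals of nonnegative functions, after which both kinds of change are covered by a single comparison of integrals. The case splits, the regrouping, and the third divergence all disappear, and strictness comes from the same comparison. From analysis we need only the fundamental theorem of calculus and the fact that a strictly convex function has a strictly increasing derivative.

The ingredients are classical, and our contribution is the short route from them to the theorem. Three lines of work come closest.

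*The geometer's view: reverse triangle inequalities.* Abdullah, Moeller, and Venkatasubramanian (2012, Lemma 4.1) state that one-dimensional Bregman divergences are monotone, leaving the check to direct computation. This is a non-strict scalar version of our Lemma A.1. Their Lemma 4.2 proves a reverse triangle inequality by the same slope replacement that d'Eon et al. use. The three-point identity of Chen and Teboulle (1993, Lemma 3.1) condenses these computations. That route still has three steps: verifying the identity, signing its cross term, and showing that the leftover divergence is positive. Our argument has no cross term or leftover divergence.

*The forecaster's view: order sensitivity.* Losses that reward moving each coordinate of a forecast toward the truth were studied by Lambert, Pennock, and Shoham (2008) and Fissler and Ziegel (2019). In one dimension, Ehm et al. (2016, Section 2.4) derive this property from an integral representation, building on Schervish (1989). They express the loss as a Stieltjes mixture of threshold scores and check the property for each score. Our proof is similar in spirit, but it needs no mixing measure or auxiliary scores, and it treats changes to the data at the same time.

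*The learning theorist's view: losses as areas.* Our integral formula is the familiar description of a Bregman divergence as an area bounded by an increasing curve. It is the basis of the *matching loss* (Auer, Herbster, and Warmuth 1996; Helmbold, Kivinen, and Warmuth 1999). Our step from samples to expectations is also standard (Savage 1971; Banerjee, Guo, and Wang 2005), and is the one that d'Eon et al. take.

## 2 Setup and Notation

We work in the setting of d'Eon et al. There is a finite set of actions $A=\{1,\dots,d\}$, and a prediction is a point $f$ of the probability simplex $\Delta(A)$. A dataset $y$ is an element of $\mathcal D(A)=\bigcup_{n\ge1}A^n$, and $\bar p(y)\in\Delta(A)$ is its vector of action frequencies. We write $y\sim p^n$ when $y$ consists of $n$ independent draws from $p\in\Delta(A)$. In that case, $\mathbb E\,\bar p(y)=p$. A loss function is a map $L:\Delta(A)\times\mathcal D(A)\to\mathbb R$.

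## 3 Axioms for a Loss Function

Three of the axioms share a notion of being unambiguously closer to a target.

**Definition 3.1 (Pareto improvement).** *For $f,g,r\in\Delta(A)$, write $f\succ_r g$ if $f\ne g$ and, for every $a\in A$, the number $f_a$ lies weakly between $g_a$ and $r_a$.*

Each axiom below is required for all $f,g,p\in\Delta(A)$, all $y,y'\in\mathcal D(A)$, and all $n\ge1$.

***Alignment axioms.*** The first two axioms reward better predictions, on a given dataset and on average.

**Axiom (Sample Pareto-Alignment, SPA).** *If $f\succ_{\bar p(y)}g$, then $L(f,y)<L(g,y)$.*

**Axiom (Distributional Pareto-Alignment, DPA).** *If $f\succ_p g$, then $\mathbb E_{y\sim p^n}L(f,y)<\mathbb E_{y\sim p^n}L(g,y)$.*

***Interpretability axioms.*** The remaining three govern how the loss responds to the data and where its scale begins.

**Axiom (Empirical Distribution Sufficiency, EDS).** *If $\bar p(y)=\bar p(y')$, then $L(f,y)=L(f,y')$.*

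**Axiom (Counterfactual Pareto-Regularity, CPR).** *If $y$ and $y'$ have the same size and $\bar p(y)\succ_f\bar p(y')$, then $L(f,y)<L(f,y')$.*

**Axiom (Zero-Minimum, ZM).** $L(\bar p(y),y)=0$.

## 4 Diagonal Bounded Bregman Divergences

We can now state the family of losses and the theorem.

**Definition 4.1 (Diagonal bounded Bregman divergence, DBBD).** *Let $b:[0,1]\to\mathbb R$ be strictly convex and continuously differentiable, with $b'$ bounded. For $q,f\in\Delta(A)$, put*
$$D(q,f)=\sum_{a\in A}\big[b(q_a)-b(f_a)-b'(f_a)(q_a-f_a)\big].$$
*The loss $L(f,y)=D(\bar p(y),f)$ is called a DBBD.*

As in d'Eon et al., $b'$ is extended continuously to the endpoints. Their definition of a DBBD says only "convex", but they define Bregman divergences only for strictly convex functions, so the two classes agree. Convexity alone would not suffice, since an affine $b$ gives the zero loss.

**Theorem 4.2 (d'Eon et al. 2024).** *Every DBBD satisfies SPA, DPA, EDS, CPR, and ZM.*

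The full proof is in Appendix A. In brief, action $a$ contributes the integral of $|b'(t)-b'(f_a)|$ over the interval between $q_a$ and $f_a$. Moving the data toward the prediction shortens this interval, which gives CPR. Moving the prediction toward the data shortens it and also lowers the integrand, which gives SPA. DPA follows because the gap between the losses of two predictions is affine in $q$.

The proof never compares different actions, and it uses continuity of $b'$ only to obtain the integral. It therefore also covers
$$D(q,f)=\sum_{a\in A}\int_{f_a}^{q_a}\big(h_a(t)-h_a(f_a)\big)\,dt$$
for arbitrary strictly increasing functions $h_a:[0,1]\to\mathbb R$.

## 5 Revisiting Existing Loss Functions

The integral also explains how three common losses fare in the comparison made by d'Eon et al.

*Squared L2 error.* For $b(t)=t^2$, the integrand is $2|t-f_a|$. Each action contributes the area of a triangle, $(q_a-f_a)^2$, and all five axioms hold.

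*Mean absolute error.* Replacing the integrand by $1$ gives $\sum_a|q_a-f_a|$. The comparison of integrals still applies, so SPA and CPR hold, as do EDS and ZM. However, gaps between losses are no longer affine in $q$. Only DPA uses this property, and DPA is the one axiom of the five that this loss violates.

*KL divergence.* For $b(t)=t\log t$, the integrand is $|\log(t/f_a)|$. When predictions have full support, the integrals are finite and the whole proof applies. When $f_a=0<q_a$, the integral is infinite, and shortening the interval need not reduce it. The bound on $b'$ excludes this case.

## 6 Conclusions

We set out to explain why DBBDs satisfy the axioms of d'Eon et al. Although the three Pareto axioms have different motivations, they hold for a common reason: a Pareto improvement shrinks the areas that make up the loss.

*Limitations and Future Work.* Like the original theorem, our argument gives a sufficient condition for the axioms. It would be useful to know exactly which losses satisfy them. d'Eon et al. also state a separate characterization of proper losses as translated Bregman divergences, which we do not use. Appendix B shows that its "only if" direction needs a further hypothesis, although this does not affect Theorem 4.2.

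# Appendices

## A Proof of Theorem 4.2

We first show that $D$ decreases when its arguments move toward each other.

**Lemma A.1.** *Let $q,q',f',f\in\Delta(A)$ with $(q',f')\ne(q,f)$. Suppose that for each $a$, the sequence $q_a,q'_a,f'_a,f_a$ is weakly monotone, in a direction that may depend on $a$. Then $D(q',f')<D(q,f)$.*

*Proof.* Let $I_a$ be the interval between $q_a$ and $f_a$, and let $I'_a\subseteq I_a$ be the interval between $q'_a$ and $f'_a$. Since $b'$ is strictly increasing, $b'(t)-b'(f_a)$ has the sign of $t-f_a$. The fundamental theorem of calculus therefore gives
$$D(q,f)=\sum_a\int_{f_a}^{q_a}\big(b'(t)-b'(f_a)\big)\,dt=\sum_a\int_{I_a}\big|b'(t)-b'(f_a)\big|\,dt,$$
and likewise for $D(q',f')$. For $t\in I'_a$, the point $f'_a$ lies between $t$ and $f_a$, so
$$\int_{I'_a}\big|b'(t)-b'(f'_a)\big|\,dt\;\le\;\int_{I'_a}\big|b'(t)-b'(f_a)\big|\,dt\;\le\;\int_{I_a}\big|b'(t)-b'(f_a)\big|\,dt.$$
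For some $a$ an endpoint has moved, so $I'_a$ is strictly shorter than $I_a$. The second inequality is then strict, because its integrand is bounded and vanishes only at $t=f_a$. Summing over $a$ proves the lemma. ∎

**Theorem 4.2 (restated).** *Every DBBD satisfies SPA, DPA, EDS, CPR, and ZM.*

*Proof.* Let $L(f,y)=D(\bar p(y),f)$.

**SPA.** If $f\succ_{\bar p(y)}g$, Lemma A.1 with the first argument held fixed gives $D(\bar p(y),f)<D(\bar p(y),g)$.

**DPA.** The gap $D(q,g)-D(q,f)$ is affine in $q$, since the terms $b(q_a)$ cancel. As $\mathbb E_{y\sim p^n}\,\bar p(y)=p$,
$$\mathbb E_{y\sim p^n}\big[L(g,y)-L(f,y)\big]=D(p,g)-D(p,f).$$
If $f\succ_p g$, this is positive by Lemma A.1, again with the first argument held fixed.

**EDS.** The loss depends on $y$ only through $\bar p(y)$.

**CPR.** If $\bar p(y)\succ_f\bar p(y')$, Lemma A.1 with the second argument held fixed gives $D(\bar p(y),f)<D(\bar p(y'),f)$.

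**ZM.** Every summand of $D(q,q)$ is zero. ∎

## B A Remark on the Bregman Characterization

This appendix plays no part in the proof above. For fixed $n$, Appendix A of d'Eon et al. considers suitably differentiable losses that are uniquely minimized by $f=\bar p(y)$ on each sample and by $f=p$ in expectation. It asserts that, for interior $f$, every such loss is a Bregman divergence between $\bar p(y)$ and $f$ plus a function of $y$. The following loss is a counterexample.

**Example B.1.** Take $d=n=2$, let $e_y$ be the point mass at $y\in A^2$, and define
$$L(f,y)=\|f\otimes f-e_y\|_2^2=(f_1^2+f_2^2)^2-2f_{y_1}f_{y_2}+1.$$
This is a polynomial in $f$, so it meets the differentiability condition. Its expectation under $p^2$ is $\|f\otimes f-p\otimes p\|_2^2$ plus a term independent of $f$, so it is minimized only at $f=p$.

On the sample $(a,a)$, the loss vanishes exactly when $f_a=1$. On a sample with two different actions, it equals $(1-2s)^2-2s+1$, where $s=f_1f_2\in[0,\tfrac14]$. This is strictly decreasing in $s$, so it is minimized only at $f=(\tfrac12,\tfrac12)$. Thus all of the hypotheses hold.

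However,
$$L(f,(1,1))+L(f,(2,2))-2L(f,(1,2))=-2(f_1-f_2)^2.$$
For a translated Bregman divergence, the terms involving $f$ are affine in $\bar p(y)$ and cancel from the left-hand side. That side would then be constant in $f$, so $L$ does not have the asserted form.
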